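\documentclass[pre,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{At critical coupling, the homogeneous network is asymptotically the slowest binary spiking network with weak synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ binary threshold neurons with Gaussian noise, updated in parallel. The inputs are arbitrary constants, and the weight matrix need not be symmetric, random, or of one sign. Let $\lambda$ be its operator norm, scaled so that the homogeneous network is critical at $\lambda=1$. We prove that the homogeneous network is extremal when individual synapses are weak. Suppose, for example, that $\lambda\le 1+aN^{-1/2}$ and that each neuron sends and receives at most $K$ synapses of size $O(1/K)$. If $K\ge N^{1/4}$, the variance of the network activity is $O(N^{3/2})$, and the full firing pattern forgets its initial state in $O(N^{1/2})$ steps. If $K\gg N^{1/2}\ln^2N$, the entire total variation mixing curve is asymptotically bounded by that of the homogeneous network with norm $1+aN^{-1/2}$. That curve converges to an explicit first passage probability. We also bound correlations below the critical coupling and the lifetime of activity states slightly above it. The proofs do not require detailed balance.
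\end{abstract}

\maketitle

\section{Introduction}

Cortical circuits produce fluctuations that are larger and longer lived than those of independent neurons. One explanation is that they operate near a critical point~\cite{beggs}. Nothing diverges in a finite network, so this raises a quantitative question: how large and how slow can the fluctuations of $N$ noisy neurons be? Most theories of finite networks either expand around a stable mean-field state~\cite{ginzburg,mattia,buice} or treat a few homogeneous populations~\cite{elboustani,schwalger}. The expansions fail at a critical point, and the population models do not cover general wiring.

Soula and Chow~\cite{soula} reduced a homogeneous network to a Markov chain for the number of active neurons. Linearization gave a variance proportional to $N/(1-\lambda^2)$ for large $N$ and an autocorrelation $\lambda^\tau$, where $\lambda$ is the slope factor of the response function. Their simulations showed a variance of order $N^{3/2}$ at $\lambda=1$, and an exponentially long lifetime in the bistable regime. They left the critical point for future work. They also noted that each additional population multiplies the number of states by about $N$, which rules out their reduction for general connectivity.

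Rigorous results near a critical point mostly assume homogeneity or detailed balance. Quartic fluctuations in mean-field models are classical~\cite{ellis,dawson}, and the mixing time of the Curie--Weiss model is known through its critical window~\cite{llp,dlp}. For Ising models with a general symmetric interaction matrix, spectral conditions imply fast relaxation~\cite{bb,ekz,wang}. The closest result to ours is that of Chen, Chen, Yin and Zhang~\cite{ccyz}. They prove that Glauber dynamics mixes in $O(N^{1/2}\ln N)$ sweeps for any positive semidefinite interaction matrix of critical norm. These arguments use the Gibbs measure. An asymmetric neural network generally has no explicit equilibrium distribution. The standard tool in that case is Dobrushin's condition~\cite{dobrushin,dgj}, which ignores cancellation between excitation and inhibition and degenerates at the critical value. Critical scaling has been studied in particular asymmetric networks~\cite{xue}, but we know of no sharp critical bound for general asymmetric weights.

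Here we show that the homogeneous network bounds all other networks with the same operator norm and sufficiently weak synapses. We work with the fast leak model of Ref.~\cite{soula}. Throughout the critical window, the variance is at most of order $N^{3/2}$ and the mixing time at most of order $N^{1/2}$, with no logarithmic loss (Corollary~\ref{cor}). Under a stronger condition on the synapses, the comparison of mixing curves holds with the exact constant (Theorem~\ref{thm:main}). For $K$ synapses of size $O(1/K)$ per neuron, the two conditions hold when $K\ge N^{1/4}$ and $K\gg N^{1/2}\ln^2N$, respectively. Theorems~\ref{thm:sub} and~\ref{thm:sup} treat the regimes below and slightly above the critical coupling.

Two ideas are borrowed from the theory of diffusions. One is the reverse Poincar\'e inequality~\cite{bgl}. The other is coupling by reflection, with the resulting comparison to a one-dimensional problem~\cite{lindvall,eberle,andrews}. Spikes cannot be translated or reflected as Gaussian noise can, so the main work is to find substitutes with errors small enough to be summed over $N^{1/2}$ steps.

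\section{The model}

The state $V_i\in\{0,1\}$ of neuron $i$ obeys
\begin{equation}
V_i(t+1)=\mathrm{H}\Big(I_i+\frac1N\sum_{j=1}^NJ_{ij}V_j(t)+S_i(t)-\theta\Big),
\end{equation}
where $\mathrm H$ is the Heaviside function and the $S_i(t)$ are independent centered Gaussians of variance $\sigma^2$. Put $x_i=2V_i-1$. Given $x(t)=x$, the variables $x_i(t+1)\in\{-1,1\}$ are independent, with means
\begin{equation}
\phi\big(b_i+(Wx)_i\big),\qquad \phi(h)=\int_0^he^{-\pi s^2/4}\,ds .
\label{model}
\end{equation}
Here $W_{ij}=J_{ij}/(\sqrt{2\pi}\sigma N)$ and $b_i=\sqrt{2/\pi}\,(I_i-\theta)/\sigma+\sum_jW_{ij}$. We allow any $b\in\R^N$ and any real matrix $W$. The {\em homogeneous network} has $W_{ij}=\lambda/N$ and $b=0$. At $\lambda=1$ it sits at the cusp found in Ref.~\cite{soula}.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Scalar functions act on vectors coordinatewise. The weights enter our bounds through three numbers,
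\begin{equation}
\lambda=\|W\|,\qquad \kappa=\max_j\sum_iW_{ij}^2,\qquad \gamma=\kappa^2+\big\|(|W_{ij}|^3)_{ij}\big\| .
\end{equation}
The first measures the total coupling, and the other two measure the influence of single neurons. Suppose that each neuron sends and receives at most $K$ synapses, with $|W_{ij}|\le A/K$. Then $\kappa\le A^2/K$ and $\gamma\le(A^3+A^4)/K^2$, whatever the signs and the wiring.

Let $P$ be the transition matrix on $\{-1,1\}^N$. It is positive, so it has a unique invariant measure $\mu$. The network activity is $X=\sum_iV_i$. For a nonconstant function $f$, $AC_f(\tau)$ is the equilibrium correlation coefficient of $f(x(0))$ and $f(x(\tau))$. We measure memory of the initial state by
\begin{equation}
d(t)=\max_{x,x'}\|P^t(x,\cdot)-P^t(x',\cdot)\|_{\rm TV}=\max_{0\le f\le1}\osc(P^tf),
\end{equation}
where $\osc f=\max f-\min f$. This accounts for every possible readout of the firing pattern. The mixing time $t_{\rm mix}$ is the first $t$ with $d(t)\le1/2$. Recall that $d(s+t)\le d(s)d(t)$.

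For $m\in[-1,1]^N$, let $\langle\cdot\rangle_m$ and $\Var_m$ refer to independent signs with means $m_j$. Let $x^{j\to s}$ be $x$ with coordinate $j$ replaced by $s$, and put $\partial_jf(x)=\frac12(f(x^{j\to1})-f(x^{j\to-1}))$. Then
\begin{equation}
\frac{\partial}{\partial m_j}\langle f\rangle_m=\langle\partial_jf\rangle_m,\qquad
\langle(x_j-m_j)f\rangle_m=(1-m_j^2)\langle\partial_jf\rangle_m ,
\label{product}
\end{equation}
and the Efron--Stein inequality reads
\begin{equation}
\Var_mf\le\sum_j(1-m_j^2)\langle(\partial_jf)^2\rangle_m .
\label{ES}
\end{equation}
We use the seminorm
\begin{equation}
[f]=\sup_m(\Var_mf)^{1/2},
\end{equation}
for which $[X]^2=N/4$. By (\ref{product}) and Bessel's inequality, the gradient of $\langle f\rangle_m$ in the variables $\arcsin m_j$ has length at most $[f]$. Hence
\begin{equation}
|\langle f\rangle_m-\langle f\rangle_{m'}|\le[f]\,|\arcsin m-\arcsin m'|,\qquad \osc f\le\pi\sqrt N\,[f].
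\label{fisher}
\end{equation}
The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

\section{Variance and autocorrelation}

Let $\Gamma f(x)=\Var_{\phi(b+Wx)}f$ be the variance of $f$ produced by one update from $x$. The next two lemmas are proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
There is an absolute constant $C_1$ with the following property. If $\Lambda\in[1/2,2]$ satisfies
\begin{equation}
\lambda^2+C_1\gamma\le\Lambda^2,
\label{gain}
\end{equation}
then $\Var_m(Pf)\le\Lambda^2\langle\Gamma f\rangle_m$ for all $f$ and $m$. In particular, $[Pf]\le\Lambda[f]$.
\end{lemma}

We call such a $\Lambda$ a {\em gain bound}. At $\Lambda=1$ the lemma gives no contraction. However, $\phi$ is nearly as steep as possible only on a short interval. A change of size $\epsilon^{3/2}$ in the response therefore lowers the gain by $\epsilon$.

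\begin{lemma}\label{lem:comp}
There is an absolute constant $\epsilon_0>0$ with the following property. If $\Lambda$ is a gain bound and $0<\epsilon\le\epsilon_0$, there is a transition matrix $P_\epsilon$ such that, for all $f$ and $x$,
\begin{gather}
[P_\epsilon f]\le(1-\epsilon)\Lambda[f],\qquad |Pf(x)-P_\epsilon f(x)|\le C\sqrt N\epsilon^{3/2}[f],\label{comp1}\\
\sum_{x'}\frac{P_\epsilon(x,x')^2}{P(x,x')}\le e^{CN\epsilon^3}.\label{comp2}
\end{gather}
\end{lemma}

These lemmas give two decay estimates. The first comes from the accumulation of spiking noise, and the second from saturation of the response.

\begin{lemma}\label{lem:decay}
Let $\Lambda$ be a gain bound and put $\Sigma_t=\sum_{s=0}^t\Lambda^{-2s}$. For all $f$ and $t\ge0$,
\begin{equation}
[P^tf]^2\le\frac{(\osc f)^2}{4\Sigma_t},\qquad (\osc P^tf)^2\le\frac{CN}{\Sigma_t}[f]^2 .
\label{decay}
\end{equation}
\end{lemma}

{\em Proof.} Start the network from independent signs with means $m$, and consider the martingale $M_s=P^{t-s}f(x(s))$. Put $v_0=\Var_m(P^tf)$ and $v_s=\E(M_s-M_{s-1})^2$. Given $x(s-1)$, the law of $x(s)$ is a product measure. Lemma~\ref{lem:step} therefore gives $v_s\le\Lambda^2v_{s+1}$ for $0\le s<t$. Thus
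\[
\Sigma_tv_0\le\sum_{s=0}^tv_s=\Var f(x(t))\le\tfrac14(\osc f)^2,
\]
which is the first estimate.

For the second, let $k_t$ be the least number such that $\osc P^tf\le k_t\sqrt N[f]$ for all $f$. By (\ref{fisher}), $k_t\le\pi$. We may assume that $k_t>0$. Writing $P^{t+1}f=P^tP_\epsilon f+P^t(P-P_\epsilon)f$ and using (\ref{comp1}), we get
\[
k_{t+1}\le(1-\epsilon)\Lambda k_t+C\epsilon^{3/2}.
\]
Take $\epsilon=ck_t^2$ with $c$ small. Since $\Lambda\ge1/2$, this gives $k_{t+1}\le\Lambda k_t(1-ck_t^2/2)$, and so $k_{t+1}^{-2}\ge\Lambda^{-2}(k_t^{-2}+c)$. Iteration yields $k_t^{-2}\ge c(\Sigma_t-1)$. Together with $k_t\le\pi$, this proves the claim. $\square$

At equilibrium, the law of total variance gives
\begin{equation}
\Var_\mu f=\sum_{s=0}^{t-1}\langle\Gamma P^sf\rangle_\mu+\Var_\mu(P^tf).
\label{total}
\end{equation}
Lemmas~\ref{lem:step} and~\ref{lem:decay} now imply, for every gain bound and every $t$,
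\begin{equation}
d(2t)\le\frac{C\sqrt N}{\Sigma_t},\qquad
\Var_\mu f\le\Big(\sum_{s=0}^{t-1}\Lambda^{2s}+\frac{CN}{\Sigma_t}\Big)[f]^2 .
\label{master}
\end{equation}
Below the critical coupling, the linearized formulas of Ref.~\cite{soula} become upper bounds for general connectivity.

\begin{theorem}\label{thm:sub}
If $\Lambda<1$ is a gain bound, then for every nonconstant $f$,
\[
\Var_\mu X\le\frac{N}{4(1-\Lambda^2)},\qquad |AC_f(\tau)|\le\Lambda^\tau,\qquad d(t)\le C\sqrt N\Lambda^t .
\]
\end{theorem}

{\em Proof.} The first and third bounds follow from (\ref{master}), because $\Sigma_t\ge\Lambda^{-2t}$. Lemma~\ref{lem:step} and the invariance of $\mu$ give $\langle\Gamma Pf\rangle_\mu\le\Lambda^2\langle\Gamma f\rangle_\mu$. Letting $t\to\infty$ in (\ref{total}), we find $\langle\Gamma f\rangle_\mu\ge(1-\Lambda^2)\Var_\mu f$. The case $t=1$ of (\ref{total}) then gives $\Var_\mu(Pf)\le\Lambda^2\Var_\mu f$. Iterate this and apply the Cauchy--Schwarz inequality. $\square$

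\section{Critical and bistable regimes}

\subsection{Lifetime of activity states}

Just above the critical coupling, at $\lambda=1+\delta$, the homogeneous network has two locally stable states. They are separated by a distance of order $\sqrt{N\delta}$ along one direction. The next theorem limits how long any network with gain bound $1+\delta$ can hold two such states.

\begin{theorem}\label{thm:sup}
There is an absolute constant $\delta_0>0$ such that the following hold whenever $N^{-1/2}\le\delta\le\delta_0$ and $1+\delta$ is a gain bound.

(i) $\Var_\mu X\le CN^2\delta$.

(ii) $t_{\rm mix}\le\delta^{-1}\exp\{CN\delta^2\ln(2N\delta^2)\}$.

(iii) Let $A_+$ and $A_-$ be nonempty sets of states. Suppose that, for some unit vector $u$ and some $0<\zeta\le1$,
\begin{equation}
u\cdot(x-x')\ge\zeta\sqrt{N\delta}\qquad\text{for all }x\in A_+,\ x'\in A_- .
\label{sep}
\end{equation}
Then for one of the two sets, the mean exit time from each of its states is at most $\delta^{-1}\exp\{CN\delta^2\ln(2/\zeta)\}$.
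\end{theorem}

{\em Proof.} Let $t=\lceil1/\delta\rceil$, so that $\Sigma_t\ge c/\delta$. Part (i) follows from (\ref{master}) and $1/\delta\le N\delta$.

Put $Q=P_{2\delta}$. Then $[Qf]\le(1-\delta)[f]$, and (\ref{decay}) gives
\begin{equation}
\osc(P^tQ^sf)\le C\sqrt{N\delta}\,e^{-\delta s}[f].
\label{PQ}
\end{equation}
Let $\widetilde P$ be any product of $n$ factors, of which $s$ equal $Q$ and the rest equal $P$. The Cauchy--Schwarz inequality on paths and (\ref{comp2}) give, for every set $A$,
\begin{equation}
P^n(x,A)\ge\widetilde P(x,A)^2e^{-CsN\delta^3}.
\label{change}
\end{equation}
Write $p=\frac1{16}e^{-CsN\delta^3}$. Note that a function with oscillation at most $1/2$ is either everywhere at most $3/4$ or everywhere at least $1/4$.

For (iii), clip and rescale $u\cdot x$ to obtain a function $f$ with values in $[0,1]$ that equals $0$ on $A_-$ and $1$ on $A_+$. By (\ref{ES}), $[f]\le1/(\zeta\sqrt{N\delta})$. Hence $\osc(P^tQ^sf)\le1/2$ for some $s\le C\delta^{-1}\ln(2/\zeta)$. For one of the two sets, say $A$, we then have $P^tQ^s(x,A^c)\ge1/4$ for all $x$. By (\ref{change}), $P^{t+s}(x,A^c)\ge p$ for all $x$. The mean exit time is therefore at most $(t+s)/p$. The prefactor can be absorbed in the exponential because $N\delta^2\ge1$.

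For (ii), let $A$ be any set. By (\ref{decay}), $[P^t1_A]\le C\sqrt\delta$. Hence (\ref{PQ}) gives $\osc(P^tQ^sP^t1_A)\le1/2$ for some $s\le C\delta^{-1}\ln(2N\delta^2)$ that does not depend on $A$. By (\ref{change}), either $P^{2t+s}(x,A)\ge p$ for all $x$, or the same holds for $A^c$. Thus $d(2t+s)\le1-p$, and $t_{\rm mix}\le(2t+s)\lceil1/p\rceil$. $\square$

\subsection{Scaling in the critical window}

\begin{corollary}\label{cor}
Fix $a\ge1$. There are constants $C_a$ and $N_a$ such that every network with $N\ge N_a$, $\lambda\le1+aN^{-1/2}$ and $\gamma\le aN^{-1/2}$ satisfies
\[
\Var_\mu X\le C_aN^{3/2},\qquad t_{\rm mix}\le C_aN^{1/2},\qquad |AC_f(\tau)|\le3e^{-\tau/(C_a\sqrt N)}
\]
for all nonconstant $f$. If all weights are nonnegative and $\lambda\le1$, then $\Var_\mu X\le CN^{3/2}$ with no condition on $\gamma$.
\end{corollary}

{\em Proof.} The first two bounds are Theorem~\ref{thm:sup} with $\delta=(1+C_1)aN^{-1/2}$. The operator $f\mapsto P^\tau f-\langle f\rangle_\mu$ has norm at most $2$ on $L^1(\mu)$ and at most $2d(\tau)$ on $L^\infty(\mu)$. Riesz--Thorin interpolation gives $|AC_f(\tau)|\le2\sqrt{d(\tau)}$, and $d(\tau)\le2^{-\lfloor\tau/t_{\rm mix}\rfloor}$. The last statement is proved at the end of Appendix~\ref{app:step}. $\square$

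\subsection{The slowest network}

Let $\mathcal B$ be a standard Brownian motion, and consider the diffusion
\begin{equation}
dY=\Big(aY-\frac{\pi}{12}Y^3\Big)dt+d\mathcal B .
\label{sde}
\end{equation}
Define
\begin{equation}
\Psi_a(t)=\sup_{y>0}\Pr\big(Y_s>0\text{ for all }s\le t\ \big|\ Y_0=y\big).
\end{equation}
The probability increases with $y$, so $\Psi_a(t)$ is the probability that the diffusion started from infinity has not yet reached zero. The function $\Psi_a$ is continuous. Indeed, for $y\ge1$ the hitting time of zero contains the passage time from $1$ to $0$ as an independent summand. That passage time has no atoms, by Girsanov's theorem, so the probabilities are equicontinuous in $t$.

Our main result identifies the worst case over all admissible weights and inputs.

\begin{theorem}\label{thm:main}
Fix $a\in\R$ and $t>0$. For each $N$, take any inputs $b$ and any weights $W$ such that
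\begin{equation}
\lambda\le1+aN^{-1/2},\qquad \kappa N^{1/2}\ln^2N\to0 .
\label{hyp}
\end{equation}
Then
\begin{equation}
\limsup_{N\to\infty}d\big(\lfloor t\sqrt N\rfloor\big)\le\Psi_a(t).
\label{extremal}
\end{equation}
For the homogeneous network with $\lambda=1+aN^{-1/2}$, we have $d(\lfloor t\sqrt N\rfloor)\to\Psi_a(t)$.
\end{theorem}

The proof uses the fact that $Pf$ extends to a smooth function on $\R^N$,
\begin{equation}
Pf(z)=\langle f\rangle_{\phi(b+Wz)} .
\label{extend}
\end{equation}
As seen by such functions, two random firing patterns can be replaced by real vectors whose noises are mirror images. For $m\ne m'$ in $[-1,1]^N$, put
\begin{equation}
r=|m-m'|,\qquad w=\frac{m-m'}{r},\qquad \ell^2=\sum_j(m_j-m_j')^2\max(m_j^2,m_j'^2).
\label{rwl}
\end{equation}

\begin{lemma}\label{lem:reflect}
Suppose that $\lambda\le2$ and $r\ge1$. There are a vector $u$ and a random vector $z^\circ$, determined by $m$ and $m'$, with the following properties. First,
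\begin{equation}
|u|\le1,\qquad u\cdot w\ge0,\qquad 1-(u\cdot w)^2\le2\ell^2/r^2 .
\label{u}
\end{equation}
Second, let $Z$ be a standard Gaussian independent of $z^\circ$, and put $z=z^\circ+Zu$ and $z'=z^\circ-rw-Zu$. Then for every $f$,
\begin{equation}
\Big|\langle Pf\rangle_m-\langle Pf\rangle_{m'}-\E\{Pf(z)-Pf(z')\}\Big|\le C[f]\Big(\kappa r+\sqrt\kappa\,\ell+\frac{1+\ell}{r^2}\Big).
\label{reflect}
\end{equation}
\end{lemma}

The lemma is proved in Appendix~\ref{app:reflect}. It defines a Markov chain on pairs of mean vectors, which sends $(m,m')$ to
\[
(n,n')=\big(\phi(b+Wz),\phi(b+Wz')\big).
\]
The derivative of $\phi^{-1}$ at $v$ is $\exp(\pi\phi^{-1}(v)^2/4)\ge1+\pi v^2/4$. Integrating and squaring gives
\[
\big(W(z-z')\big)_i^2\ge(n_i-n_i')^2\Big(1+\frac\pi6(n_i^2+n_in_i'+n_i'^2)\Big).
\]
The quadratic form $n_i^2+n_in_i'+n_i'^2$ is at least $\frac14(n_i-n_i')^2$, and also at least $\frac34\max(n_i^2,n_i'^2)$. Let $r_+$ and $\ell_+$ be the quantities (\ref{rwl}) for the new pair. Summing over $i$ and using $\sum_i(n_i-n_i')^4\ge r_+^4/N$, we obtain
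\begin{equation}
r_+^2+\max\Big(\frac{\pi r_+^4}{24N},\ \frac{\pi\ell_+^2}{8}\Big)\le\lambda^2\,|rw+2Zu|^2 .
\label{distance}
\end{equation}
The connectivity appears here only through $\lambda$. The first term in the maximum produces the drift in (\ref{sde}) for the variable $r/(2N^{1/4})$. The second controls the errors in (\ref{u}) and (\ref{reflect}). Appendix~\ref{app:main} completes the proof of (\ref{extremal}), and Appendix~\ref{app:hom} proves the matching lower bound.

\section{The homogeneous network}

The following estimates show that the variance bounds and the lifetime exponent cannot be improved in order. They are analogues of known Curie--Weiss results~\cite{ellis,llp,dlp}, and we derive them in Appendix~\ref{app:hom}. For this network $\gamma=O(N^{-2})$.

\begin{proposition}\label{prop}
The homogeneous network has the following properties.

(i) For fixed $0<\lambda<1$, $N^{-1}\Var_\mu X\to1/(4(1-\lambda^2))$.

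(ii) For $\lambda=1+aN^{-1/2}$,
\[
\frac{\Var_\mu X}{N^{3/2}}\to\frac14\,\frac{\int y^2e^{ay^2-\pi y^4/24}\,dy}{\int e^{ay^2-\pi y^4/24}\,dy}.
\]

(iii) For $\lambda=1+\delta$ with $0<\delta\le1$, the sets $A_\pm=\{x:\pm\sum_ix_i\ge N\sqrt\delta/6\}$ satisfy (\ref{sep}) with $\zeta=1/3$. From the state $\pm(1,\dots,1)$, the probability of leaving $A_\pm$ by time $t$ is at most $(t+1)e^{-N\delta^2/36}$.
\end{proposition}

At $a=0$ the ratio of integrals is $\sqrt{24/\pi}\,\Gamma(3/4)/\Gamma(1/4)\approx0.934$, where $\Gamma$ is Euler's function. This explains why the simulations of Ref.~\cite{soula} lie close to $N^{3/2}/4$.

\section{Discussion}

Homogeneity is usually assumed because it makes a network solvable. Our results show that it also gives the extreme case. Under the hypotheses of Theorem~\ref{thm:main}, no arrangement of excitation, inhibition, asymmetry and inputs asymptotically retains the initial state better than the homogeneous network. Equation (\ref{distance}) gives the reason. A signal of a given size suffers least from saturation when it is spread evenly over all the neurons, and even then it is exposed to their spiking noise.

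The bounds also give constraints on network size that do not depend on knowing the wiring. Within the class of Corollary~\ref{cor}, a correlation time of $\tau$ epochs requires a number of neurons at least of order $\tau^2$. The mean pairwise covariance in that class is $O(N^{-1/2})$. Weak pairwise correlations are therefore compatible with the slowest possible collective dynamics.

The results have several limits. The parameter $\lambda$ is an operator norm, and a particular network may become critical only at a larger value. For synapses of size $K^{-1/2}$, $\gamma$ is of order one. Theorem~\ref{thm:sub} then applies at small coupling but does not locate the threshold exactly. We have proved that the homogeneous network maximizes the order of the critical variance, but not that it maximizes the constant. We do not know whether the logarithm in Theorem~\ref{thm:sup}(ii) is needed. Finally, our neurons have no memory beyond one epoch, so integrate-and-fire networks are not covered.

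\appendix

\section{One-step estimates}
\label{app:step}

\subsection{Modified response functions}

The number $\phi(h)^2$ is the mass of a centered square of area $4h^2$ under the planar density $\frac14e^{-\pi|s|^2/4}$. The centered disc of the same area has more mass. This gives P\'olya's inequality $1-\phi(h)^2\ge e^{-h^2}$~\cite{polya}. Since $\pi/4-1/2>1/4$, it follows that
\begin{equation}
\frac{\phi'(h)}{\sqrt{1-\phi(h)^2}}\le e^{-h^2/4}.
\label{polya}
\end{equation}

Fix a smooth odd function $\psi$ with $0\le\psi'\le1$, such that $\psi'=1$ on $[-1,1]$ and $\psi'=0$ outside $[-2,2]$. For $0<\eta\le1/2$, define
\[
\rho(h)=h-6\eta^{3/2}\psi\Big(\frac{h}{6\sqrt\eta}\Big),\qquad \varphi=\phi\circ\rho .
\]
For $\eta=0$, let $\rho(h)=h$. Then $1-\eta\le\rho'\le1$ and $|\rho(h)-h|\le12\eta^{3/2}$. The derivatives $\rho''$ and $\rho'''$ are bounded uniformly in $\eta$.

If $|h|\le6\sqrt\eta$, then $\rho'(h)=1-\eta$. Otherwise $|\rho(h)|\ge3\sqrt\eta$, and so $e^{-\rho(h)^2/4}\le1-\eta$. Together with (\ref{polya}), this proves the first of the bounds
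\begin{equation}
0\le\frac{\varphi'(h)}{\sqrt{1-\varphi(h)^2}}\le1-\eta,\qquad
\frac{|\varphi^{(l)}(h+s)|}{\sqrt{1-\varphi(h)^2}}\le C\quad(l=1,2,3;\ |s|\le10).
\label{resp}
\end{equation}
The second follows from the chain rule and P\'olya's inequality, because each derivative of $\phi$ is a polynomial times $e^{-\pi h^2/4}$. All constants in this appendix are uniform in $\eta$ and $b$.

\subsection{A derivative estimate}

Let $B$ be an $N\times N$ matrix with $\|B\|\le5$. Put $\kappa_B=\max_j\sum_iB_{ij}^2$ and $\omega_B=\|(|B_{ij}|^3)\|$. The matrix $(B_{ij}^2)$ has row sums at most $\|B\|^2$ and column sums at most $\kappa_B$. Schur's test and the bound $|B_{ij}|\le\sqrt{\kappa_B}$ give
\begin{equation}
\|(B_{ij}^2)\|\le\|B\|\sqrt{\kappa_B},\qquad \omega_B\le\|B\|\kappa_B .
\label{schur}
\end{equation}

For $z\in\R^N$, let $g(z)=\langle f\rangle_{\varphi(b+Bz)}$, and let $D_j$ denote $\partial/\partial z_j$. Fix $z$, and put $h=b+Bz$ and $n=\varphi(h)$. Expand $f$ in the orthonormal basis for $\langle\cdot\rangle_n$:
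\[
f(x)=\sum_{S}\hat f(S)\prod_{i\in S}\frac{x_i-n_i}{\sqrt{1-n_i^2}} .
\]
Write $f_k=(\sum_{|S|=k}\hat f(S)^2)^{1/2}$ and $f_{\ge2}=(\sum_{k\ge2}f_k^2)^{1/2}$. These numbers depend on $z$, and $f_1^2+f_{\ge2}^2=\Var_nf\le[f]^2$.

\begin{lemma}\label{lem:der}
Let $e_j$ be the $j$th coordinate vector. For any $s_1,\dots,s_N\in[-2,2]$ and $p=1,2,3$,
\[
\Big(\sum_j|D_j^pg(z+s_je_j)|^2\Big)^{1/2}\le C\kappa_B^{(p-1)/2}[f].
\]
For $p=3$, the left side is also at most $C\omega_Bf_1+C\kappa_Bf_{\ge2}$.
\end{lemma}

{\em Proof.} Let $a_j(s)$ be the vector with coordinates $(\varphi(h_i+sB_{ij})-n_i)/\sqrt{1-n_i^2}$. Let $T_k$ be the symmetric tensor with entries $\hat f(\{i_1,\dots,i_k\})$ at distinct indices and zero elsewhere. Its Euclidean norm is $|T_k|=\sqrt{k!}\,f_k$, and
\begin{equation}
g(z+se_j)=\sum_{k\ge0}\frac1{k!}\,T_k\cdot a_j(s)^{\otimes k}.
\label{expand}
\end{equation}

For $0\le l\le3$, let $A^l$ be the matrix whose $j$th column $A^l_j$ is the $l$th derivative of $a_j$ at $s_j$. Put $l^*=\max(l,1)$. By (\ref{resp}), $|A^l_{ij}|\le C|B_{ij}|^{l^*}$. We claim that
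\begin{equation}
\max_j|A^l_j|\le C\kappa_B^{l^*/2},\qquad \|A^l\|\le C\kappa_B^{(l^*-1)/2}.
\label{A}
\end{equation}
The column bound is immediate. For $l=2,3$, the norm bound follows from (\ref{schur}). For $l=0,1$, let $E$ be the diagonal matrix with entries $\varphi'(h_i)/\sqrt{1-n_i^2}$. Then $A^1-EB$ and $A^0-EB\,\mathrm{diag}(s_j)$ have entries bounded by $CB_{ij}^2$, so (\ref{schur}) again proves the claim.

For any matrix $A$ with columns $A_j$, any $k$-tensor $T$, and any $(k-1)$-tensors $U_j$,
\begin{equation}
\sum_j\big(T\cdot(A_j\otimes U_j)\big)^2\le|T|^2\,\|A\|^2\max_j|U_j|^2 .
\label{tensor}
\end{equation}
To see this, regard $T$ as an $N\times N^{k-1}$ matrix. The $j$th term is at most $|T^\top A_j|^2|U_j|^2$, and $\sum_j|T^\top A_j|^2\le|T|^2\|A\|^2$.

Differentiate the $k$th term of (\ref{expand}) $p$ times and set $s=s_j$. The result is a sum of $k^p$ terms of the form $T_k\cdot(A_j^{l_1}\otimes\cdots\otimes A_j^{l_k})/k!$, with $l_1+\dots+l_k=p$. Put $L=l_1^*+\dots+l_k^*$, so that $p\le L\le p+k$. By (\ref{A}) and (\ref{tensor}), each term, as a vector indexed by $j$, has length at most $C^k\kappa_B^{(L-1)/2}f_k/\sqrt{k!}$. Since $\kappa_B\le25$, degree $k$ contributes at most
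\[
\frac{k^pC^k}{\sqrt{k!}}\,\kappa_B^{(p-1)/2}f_k .
\]
The numbers $k^pC^k/\sqrt{k!}$ are square summable, so the Cauchy--Schwarz inequality proves the first statement. For $p=3$, degree one contributes at most $\|A^3\|f_1\le C\omega_Bf_1$, which proves the second. $\square$

For $x\in\{-1,1\}^N$, put $q_j^\pm=D_jg(x^{j\to\pm1})$. The trapezoid rule gives
\begin{equation}
\partial_jg=\frac12\int_{-1}^1D_jg(x^{j\to s})\,ds=\frac{q_j^++q_j^-}{2}+\mathcal R_j,
\label{trap}
\end{equation}
where
\[
\mathcal R_j=-\frac14\int_{-1}^1(1-s^2)D_j^3g(x^{j\to s})\,ds .
\]
Apply Lemma~\ref{lem:der} at $z=x$ with $s_j=s-x_j$, and integrate over $s$. As vectors indexed by $j$, these quantities satisfy
\begin{gather}
|\partial g|\le C[f],\qquad |q^+-q^-|\le C\sqrt{\kappa_B}\,[f],\label{edge1}\\
|\mathcal R|\le C\omega_Bf_1+C\kappa_Bf_{\ge2}\le C\kappa_B[f].\label{edge2}
\end{gather}

\subsection{Proofs of Lemmas~\ref{lem:step} and~\ref{lem:comp}}

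Take $B=W$, with $\lambda\le2$. The Cauchy--Schwarz inequality gives
\[
(1-m_j^2)\Big(\frac{q_j^++q_j^-}{2}\Big)^2\le\frac{1+m_j}{2}(q_j^+)^2+\frac{1-m_j}{2}(q_j^-)^2 .
\]
The right side is the average of $(D_jg(x))^2$ over $x_j$. After summing over $j$, all derivatives are therefore evaluated at the same point, and we can use the operator norm of $W$. By the chain rule and (\ref{resp}), $|\nabla g(x)|\le(1-\eta)\lambda f_1$. Combining this with (\ref{ES}), (\ref{trap}) and (\ref{edge2}), we obtain
\[
(\Var_mg)^{1/2}\le\big((1-\eta)\lambda+C\omega_W\big)\langle f_1^2\rangle_m^{1/2}+C\kappa\,\langle f_{\ge2}^2\rangle_m^{1/2}.
\]
Here $f_1$ and $f_{\ge2}$ are evaluated at $z=x$ and averaged over $x$. Since $\omega_W\le8$, one more application of Cauchy--Schwarz gives an absolute constant $C_1$ such that
\begin{equation}
\Var_mg\le\big((1-\eta)^2\lambda^2+C_1\gamma\big)\big\langle\Var_{\varphi(b+Wx)}f\big\rangle_m .
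\label{general}
\end{equation}
The case $\eta=0$ is Lemma~\ref{lem:step}.

For Lemma~\ref{lem:comp}, let $P_\epsilon$ be the transition matrix of the network with response $\varphi$ and $\eta=2(1+6C_1)\epsilon$. Choose $\epsilon_0$ so that $\eta\le1/2$. Since $\gamma\le\lambda^4+\lambda^3\le6\lambda^2$, we have
\[
(1-\eta)^2\lambda^2+C_1\gamma\le\lambda^2+C_1\gamma-\eta\lambda^2\le(1-2\epsilon)(\lambda^2+C_1\gamma)\le(1-\epsilon)^2\Lambda^2 .
\]
Thus (\ref{general}) gives the first bound in (\ref{comp1}). By (\ref{polya}), $\arcsin\phi$ is 1-Lipschitz. The second bound then follows from (\ref{fisher}) and $|\rho(h)-h|\le12\eta^{3/2}$. Finally, with $h=b+Wx$, the sum in (\ref{comp2}) equals
\[
\prod_i\Big(1+\frac{(\varphi(h_i)-\phi(h_i))^2}{1-\phi(h_i)^2}\Big).
\]
By (\ref{resp}) for $\phi$, each factor is at most $1+C\epsilon^3$. $\square$

\subsection{Nonnegative weights}

Suppose that $W\ge0$ and $\lambda\le1$. Put $[f]_*^2=\sum_j\max|\partial_jf|^2$. Then $[f]\le[f]_*$ by (\ref{ES}), and $[X]_*^2=N/4$. From (\ref{product}) and $\varphi'\le1-\eta$,
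\[
\max|\partial_jg|\le(1-\eta)\sum_iW_{ij}\max|\partial_if| .
\]
Hence $[Pf]_*\le[f]_*$ and $[P_\epsilon f]_*\le(1-\epsilon)[f]_*$. The second bound in (\ref{comp1}) did not use (\ref{gain}). The proofs of the second estimates in (\ref{decay}) and (\ref{master}) therefore apply with $[\cdot]_*$ in place of $[\cdot]$ and with $\Lambda=1$. Taking $t=\lceil\sqrt N\rceil$ proves the last statement of Corollary~\ref{cor}.

\section{Approximate reflection}
\label{app:reflect}

We prove Lemma~\ref{lem:reflect}. Let $g(z)=\langle f\rangle_{\phi(b'+Bz)}$, where $b'$ is arbitrary and $\|B\|\le5$. The average of $D_jg$ over $x_j$ is $\frac12(q_j^++q_j^-)+\frac12m_j(q_j^+-q_j^-)$. Equations (\ref{trap})--(\ref{edge2}) therefore give, for every $m\in[-1,1]^N$ and $v\in\R^N$,
\begin{equation}
\Big|\sum_jv_j\langle\partial_jg-D_jg\rangle_m\Big|\le C[f]\Big(\kappa_B|v|+\sqrt{\kappa_B}\,\Big(\sum_jv_j^2m_j^2\Big)^{1/2}\Big).
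\label{parts}
\end{equation}

We first replace a change of means by a translation. For $0\le s\le1$, put $m(s)=m'+srw$ and $g_s(x)=Pf(x-srw)$. By (\ref{product}),
\[
\frac{d}{ds}\langle g_s\rangle_{m(s)}=\sum_jrw_j\langle\partial_jg_s-D_jg_s\rangle_{m(s)} .
\]
Apply (\ref{parts}) with $B=W$ and integrate over $s$. This gives
\begin{equation}
\big|\langle Pf\rangle_{m'}-\langle Pf(x-rw)\rangle_m\big|\le C[f]\big(\kappa r+\sqrt\kappa\,\ell\big).
\label{translate}
\end{equation}

Next we make one component of the noise exactly Gaussian, by an interpolation of the kind used in Stein's method~\cite{stein}. Put $\alpha=\sum_j(1-m_j^2)w_j^2$, so that $1-\alpha\le\ell^2/r^2$. Let $x$ have independent coordinates with means $m$. If $\alpha<1/2$, take $u=0$ and $z^\circ=x$. Then (\ref{u}) holds, and (\ref{translate}) proves the lemma.

If $\alpha\ge1/2$, define
\[
u_j=\frac{(1-m_j^2)w_j}{\sqrt\alpha},\qquad U(x)=\frac{w\cdot(x-m)}{\sqrt\alpha},\qquad z^\circ=x-U(x)u .
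\]
Then $|u|\le1$ and $u\cdot w=\sqrt\alpha$, so (\ref{u}) holds. Also $u\cdot\nabla U=1$. By (\ref{product}), $\langle UH\rangle_m=\sum_ju_j\langle\partial_jH\rangle_m$ for every function $H$.

Let $G$ be any translate of $Pf$. For $0\le\vartheta\le\pi/2$, put
\[
H(x)=G\big(x-(1-\cos\vartheta)U(x)u+(Z\sin\vartheta)u\big).
\]
Write $G'$ for $u\cdot\nabla G$ evaluated at the same point. Then $u\cdot\nabla H=G'\cos\vartheta$ and $\partial H/\partial Z=G'\sin\vartheta$. Gaussian integration by parts gives
\begin{align*}
\frac{d}{d\vartheta}\E H&=\E\{(Z\cos\vartheta-U\sin\vartheta)G'\}=\E\{Z(u\cdot\nabla H-UH)\}\\
&=\E\Big\{Z\sum_ju_j\langle D_jH-\partial_jH\rangle_m\Big\}.
\end{align*}
For fixed $Z$ and $\vartheta$, the function $H$ has the form required in (\ref{parts}), with
\[
B=W\big(I-(1-\cos\vartheta)\alpha^{-1/2}uw^\top\big).
\]
We have $\|B\|\le2(1+\sqrt2)<5$. Since $|w_j|\le2/r$, we also have $\kappa_B\le C(\kappa+r^{-2})$. Moreover, $\sum_ju_j^2m_j^2\le2\ell^2/r^2$. Applying (\ref{parts}) and integrating over $\vartheta$, we find
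\[
\big|\langle G\rangle_m-\E G(z^\circ+Zu)\big|\le C[f]\Big(\kappa+\frac1{r^2}+\Big(\sqrt\kappa+\frac1r\Big)\frac\ell r\Big).
\]
Use this once with $G=Pf$, and once with $G=Pf(\cdot-rw)$ and $Z$ replaced by $-Z$. Together with (\ref{translate}) and $r\ge1$, this proves (\ref{reflect}). $\square$

\section{Comparison with the diffusion}
\label{app:main}

We prove (\ref{extremal}). Fix $0<t_0<t/2$ and $0<\epsilon<1$. Put $T=\lfloor t\sqrt N\rfloor$ and $n=\lceil t_0\sqrt N\rceil$. In this appendix, $N$ is large and constants may depend on $a$, $t$ and $t_0$, but not on $\epsilon$.

Choose states $x,x'$ and a function $0\le f\le1$ such that $d(T)=P^Tf(x)-P^Tf(x')$. By (\ref{hyp}) and (\ref{schur}), $\gamma=o(N^{-1/2})$. Hence $1+(|a|+1)N^{-1/2}$ is a gain bound, and (\ref{decay}) gives
\begin{equation}
[P^sf]\le CN^{-1/4}\qquad(s\ge n).
\label{apriori}
\end{equation}

Run the chain on pairs defined after Lemma~\ref{lem:reflect}, starting from $(m_0,m_0')=(x,x')$. Subscripts now denote time, so the quantities used at step $s$ are $r_s,\ell_s,w_s,u_s$ and $Z_s$. The $Z_s$ are independent standard Gaussians. Put $y_s=r_s/(2N^{1/4})$, and stop the chain at the first time $\tau$ for which $y_\tau\le\epsilon$.

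\subsection{Moments}

Let $R_s=\E(r_s^2;s<\tau)$ and $L_s=\E(\ell_s^2;s<\tau)$. Then $L_s\le R_s\le4N$. By (\ref{distance}) and Jensen's inequality,
\begin{equation}
R_{s+1}+\frac{\pi R_{s+1}^2}{24N}\le\lambda^2(R_s+4),\qquad R_{s+1}+\frac\pi8L_{s+1}\le\lambda^2(R_s+4).
\label{moments}
\end{equation}
We claim that $R_s\le AN/(s+1)$ for $s\le2T$, if the constant $A\ge4$ is large enough. Suppose that this holds at $s$ and fails at $s+1$. Since $\lambda^2\le1+CN^{-1/2}$ and $s+2\le C\sqrt N$, the first inequality in (\ref{moments}) gives
\[
\frac{\pi A^2N}{24(s+2)^2}\le\frac{AN}{(s+1)(s+2)}+\frac{CA\sqrt N}{s+1}+16\le\frac{CAN}{(s+2)^2}.
\]
This is false for large $A$, which proves the claim.

Summing the second inequality in (\ref{moments}) gives $\sum_{s=k+1}^{2k}L_s\le CN/k$ for $1\le k\le T$. By Cauchy--Schwarz, the sum of $\sqrt{L_s}$ over each such block is at most $C\sqrt N$. Consequently,
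\begin{equation}
\sum_{s\le T}\sqrt{R_s}\le CN^{3/4},\qquad \sum_{s\le T}\sqrt{L_s}\le C\sqrt N\ln N,\qquad \sum_{s=n}^TL_s\le C\sqrt N .
\label{sums}
\end{equation}

\subsection{Reduction to the stopping time}

Put $F_s=\langle P^{T-s}f\rangle_{m_s}-\langle P^{T-s}f\rangle_{m_s'}$, so that $F_0=d(T)$ and $F_s\le1$. Let $\tau'=\min(\tau,T-n)$. For $s<\tau'$, apply (\ref{reflect}) to the function $P^{T-s-1}f$. By (\ref{extend}), this bounds the conditional mean of $F_{s+1}-F_s$. Using (\ref{apriori}), (\ref{sums}) and $r_s>2\epsilon N^{1/4}$, we obtain
\[
|F_0-\E F_{\tau'}|\le CN^{-1/4}\big(\kappa N^{3/4}+\sqrt{\kappa N}\ln N+\epsilon^{-2}\ln N\big).
\]
The right side tends to zero by (\ref{hyp}).

By (\ref{product}) and (\ref{edge1}), the function $m\mapsto\langle Pg\rangle_m$ has Euclidean Lipschitz constant at most $C[g]$, for every $g$. On the event $\tau<T-n$, (\ref{apriori}) therefore gives $|F_\tau|\le CN^{-1/4}r_\tau\le C\epsilon$. Hence
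\begin{equation}
d(T)\le\Pr(\tau\ge T-n)+C\epsilon+o(1).
\label{reduce}
\end{equation}

\subsection{The distance process}

Write $\Delta=N^{-1/2}$. Let $G_N$ be the inverse of the increasing function
\[
y\mapsto\frac{y\sqrt{1+\pi\Delta y^2/6}}{1+a\Delta},\qquad y\in\R .
\]
Uniformly on bounded sets,
\begin{equation}
G_N(y)=y+\Delta\Big(ay-\frac\pi{12}y^3\Big)+O(\Delta^2).
\label{euler}
\end{equation}
Define $\xi_s=|y_sw_s+\sqrt\Delta Z_su_s|-y_s$ for $s<\tau$, and $\xi_s=\sqrt\Delta Z_s$ for $s\ge\tau$. Equation (\ref{distance}) implies that $y_{s+1}\le G_N(y_s+\xi_s)$ for $s<\tau$.

We show that the partial sums of the $\xi_s$, starting at $s=n$, converge to Brownian motion. Put $c_s=u_s\cdot w_s$ for $s<\tau$, and $c_s=1$ otherwise. By (\ref{u}) and (\ref{sums}),
\[
\sum_{s=n}^T\E(1-c_s^2)\le C\epsilon^{-2}.
\]
With probability tending to one, $\sqrt\Delta|Z_s|\le\epsilon/2$ for all $s\le T$. On that event, splitting $u_s$ into its components along and orthogonal to $w_s$ gives
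\[
0\le\xi_s-\sqrt\Delta c_sZ_s\le\epsilon^{-1}\Delta Z_s^2(1-c_s^2).
\]
The sum of the right sides over $n\le s\le T$ has expectation at most $C\Delta\epsilon^{-3}$. The martingale $\sum_{s\ge n}\sqrt\Delta(1-c_s)Z_s$ has variance at most $C\Delta\epsilon^{-2}$ up to time $T$. By Doob's inequality, the partial sums of $\xi_s-\sqrt\Delta Z_s$ tend to zero in probability, uniformly over this range. This proves the convergence.

Fix $y_*>0$. Define $\bar y_n=y_*$ and $\bar y_{s+1}=G_N(\bar y_s+\xi_s)$. The drift in (\ref{sde}) is locally Lipschitz, and its derivative is bounded above. For every continuous driving path, the integral form of (\ref{sde}) thus has a global solution that depends continuously on the path. Equation (\ref{euler}) and Gronwall's inequality show that the process $v\mapsto\bar y_{n+\lfloor v\sqrt N\rfloor}$ converges in law, uniformly on $[0,t-2t_0]$, to $Y$ started at $y_*$.

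Since $G_N$ is increasing, $y_n\le y_*$ implies $y_s\le\bar y_s$ for $n\le s\le\tau$. By Markov's inequality, $\Pr(n<\tau,\ y_n>y_*)\le C/y_*^2$. It follows that
\begin{align*}
\limsup_{N\to\infty}\Pr(\tau\ge T-n)&\le\frac{C}{y_*^2}+\Pr\Big(\min_{v\le t-2t_0}Y_v\ge\epsilon\ \Big|\ Y_0=y_*\Big)\\
&\le\frac{C}{y_*^2}+\Psi_a(t-2t_0).
\end{align*}
Insert this in (\ref{reduce}). Let $y_*\to\infty$, then $\epsilon\to0$, and finally $t_0\to0$. The continuity of $\Psi_a$ gives (\ref{extremal}). $\square$

\section{Derivations for the homogeneous network}
\label{app:hom}

Let $M=N^{-1}\sum_ix_i$ and $q=\phi(\lambda M)$. Given $M$, the next value $M'$ is an average of $N$ independent signs with mean $q$. Its variance is $(1-q^2)/N$, and its third and fourth central moments are $O(N^{-2})$. At equilibrium $\langle M\rangle_\mu=0$ by symmetry, $\Var_\mu X=N^2\langle M^2\rangle_\mu/4$, and
\begin{equation}
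\langle M^2-q^2\rangle_\mu=\frac{1-\langle q^2\rangle_\mu}{N},\qquad
\langle M^4-q^4\rangle_\mu\le\frac{6\langle q^2\rangle_\mu}{N}+\frac{C}{N^2}.
\label{stat}
\end{equation}

For fixed $\lambda<1$, we have $|q|\le\lambda|M|$. Equation (\ref{stat}) gives first $\langle M^2\rangle_\mu=O(N^{-1})$ and then $\langle M^4\rangle_\mu=O(N^{-2})$. Since $q^2=\lambda^2M^2+O(M^4)$, the first identity yields $N\langle M^2\rangle_\mu\to1/(1-\lambda^2)$. This is Proposition~\ref{prop}(i).

Now let $\lambda=1+a\Delta$, with $\Delta=N^{-1/2}$, and put $y=N^{1/4}M$. Uniformly for bounded $y$, one increment of $y$ has mean $\Delta(ay-\pi y^3/12)+o(\Delta)$, variance $\Delta+o(\Delta)$, and fourth moment $O(\Delta^2)$. These are the hypotheses of the diffusion approximation theorem for Markov chains~\cite{ek}. On the time scale $\sqrt N$, the process $y$ therefore converges in law to (\ref{sde}) whenever its initial law converges.

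Start from two opposite states for which $y\to\pm y_0$, where $y_0>0$, and test with the event $M>0$. By symmetry,
\[
\liminf_{N\to\infty}d(\lfloor t\sqrt N\rfloor)\ge\Pr(Y_t>0\mid Y_0=y_0)-\Pr(Y_t<0\mid Y_0=y_0).
\]
The drift is odd, so paths that have reached zero contribute equally to the two terms. Their difference is the probability of not reaching zero by time $t$. Taking the supremum over $y_0$ completes the proof of Theorem~\ref{thm:main}.

In the same regime, $\lambda^2M^2-q^2\ge cM^4$. The first identity in (\ref{stat}) gives $c\langle y^4\rangle_\mu\le C\langle y^2\rangle_\mu+1$, with $C$ depending on $a$. Thus $\langle y^4\rangle_\mu$ is bounded, so the equilibrium laws of $y$ are tight and $y^2$ is uniformly integrable. Every limit law is invariant for (\ref{sde}), whose unique invariant density is proportional to $\exp(ay^2-\pi y^4/24)$. This proves Proposition~\ref{prop}(ii).

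Finally, let $\lambda=1+\delta$ and $m_1=\sqrt\delta/3$. The sets $A_\pm=\{\pm M\ge m_1/2\}$ satisfy (\ref{sep}) with $u=N^{-1/2}(1,\dots,1)$ and $\zeta=1/3$. Since $\phi(h)\ge h-\pi h^3/12$ for $h\ge0$, we have $q\ge(1+\delta/2)M$ for $0\le M\le m_1$. Hence $q-\delta m_1/4\ge\min(M,m_1)$ on $A_+$. With $\vartheta=N\delta m_1/2$, Hoeffding's lemma gives, on $A_+$,
\[
\E(e^{-\vartheta M'}\mid M)\le e^{-\vartheta q+\vartheta^2/(2N)}\le e^{-\vartheta M}+e^{-\vartheta m_1}.
\]
Start from $M=1$ and stop at the exit time from $A_+$. The expectation of $e^{-\vartheta M}$ at time $t$ is then at most $(t+1)e^{-\vartheta m_1}$. By Markov's inequality, the probability of exit by time $t$ is at most $(t+1)e^{-\vartheta m_1/2}=(t+1)e^{-N\delta^2/36}$. The same bound holds for $A_-$ by symmetry, which proves Proposition~\ref{prop}(iii). $\square$

\end{document}
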